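# Linear-Cost Multipliers with a Gaussian Smallest Singular Value Bound, and Low-Rank Approximation without Oversampling

Claude

*Autonomous unpublished manuscript*

## Abstract

- Pan, Zhao and Svadlenka proposed multipliers that can be applied to a vector in $O(n)$ flops. They tested them with no oversampling and justified them for the average input. We ask whether linear cost is enough for every input.
- For all $l\le n$ we construct a real random $n\times l$ multiplier $B$ that can be applied in $O(n)$ flops. Fix any $l\times l$ matrix $A$ and any $n\times l$ matrix $U$ with orthonormal columns. With probability at least $1-\delta-O(n^{-\gamma})$, for any prescribed constant $\gamma$, we have $\|B\|=O(\sqrt n)$ and $\sigma_{\min}(A+U^TB)=\Omega(\delta/\sqrt l)$. A Gaussian matrix has the same orders.
- For every rank $r$, the range finder with exactly $r$ columns then has the Gaussian worst-case spectral error factor $O(\sqrt{nr}/\delta)$, and its sampling stage takes time linear in the input size. We also obtain linear-cost preprocessing for condition numbers and for Gaussian elimination with no pivoting.
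- The multiplier is a new construction with large constants. The analysis assumes exact arithmetic, and the flop counts exclude the one-time generation of the multiplier.

## 1. Introduction

### 1.1. The problem and our progress in brief

Randomized low-rank approximation of a matrix $M$ starts from a product $MB$. A Gaussian multiplier $B$ works for every $M$, even when it has only as many columns as the target rank $r$ [PQY15]. It costs about $2nr$ flops per row of $M$.

Pan, Zhao and Svadlenka [PZS16] built multipliers that cost $O(n)$ flops per row from permutations, abridged Hadamard matrices and other simple factors. In their tests these behaved like Gaussian ones, again with exactly $r$ columns. Their dual theorem explains this when $M$ is random. For an arbitrary fixed $M$ it leaves the following question open.

> Can a multiplier of linear cost, with no oversampling, have the worst-case accuracy of a Gaussian multiplier?

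A matrix with $O(n)$ nonzero entries cannot. For $r=n/2$ it has a column with $O(1)$ nonzeros, and a random half of the coordinates misses them all with probability bounded away from zero.

We show that a sum of three structured matrices can. It matches the Gaussian spectral error factor up to a constant, for all $r$ and $n$.

### 1.2. Definitions

- All matrices are real. We write $\|W\|$ for the spectral norm, $\sigma_j(W)$ for the $j$th largest singular value, and $\kappa(W)$ for the condition number.
- A matrix is *orthonormal* if its columns are. A *Gaussian* matrix has independent standard normal entries.
- A matrix has *cost* at most $f$ if it and its transpose can be applied to a vector in $f$ flops, using a stored factored form.
- $x_{\setminus Z}$ is the vector $x$ with the entries in the set $Z$ deleted.
- $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend at most on the exponent $\gamma$ of Theorem 1.1.

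### 1.3. The range finder

**Algorithm 1.1** (cf. [HMT11], [PZS16]).

*Input:* an $m\times n$ matrix $M$ and an integer $1\le r<\min\{m,n\}$.

*Computations:*

1. Draw an $n\times r$ multiplier $B$ independently of $M$, and compute $MB$.
2. Output an orthonormal basis $Q$ of the range of $MB$.

The error is $\Delta=\|M-QQ^TM\|$.

### 1.4. The main theorem and its implications

**Theorem 1.1.** *Fix $\gamma\ge1$. For all $1\le l\le n$ there is a random $n\times l$ matrix $B$ with the following properties.*

*(i) Every realization of $B$ has cost at most $Cn$.*

*(ii) $\mathbb P\{\|B\|>C\sqrt n\}\le Cn^{-\gamma}$.*

*(iii) For all $r\le l$, all fixed orthonormal $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{l\times r}$, all fixed $A\in\mathbb R^{r\times r}$, and all $t>0$,*
$$\mathbb P\{\sigma_{\min}(A+U^TBV)\le t/\sqrt l\}\le Ct+Cn^{-\gamma}.$$

No bound on $\|A\|$ is assumed. For $r=l$, part (iii) is the Gaussian estimate of [SST06], apart from the constant and the term $Cn^{-\gamma}$.

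**Corollary 1.1.** *(i) Let $0<\delta<1$, and run Algorithm 1.1 with the multiplier of Theorem 1.1 for $l=r$. Its first stage takes $O(mn)$ flops. For every $M$, with probability at least $1-\delta-Cn^{-\gamma}$,*
$$\Delta\le C\delta^{-1}\sqrt{nr}\ \sigma_{r+1}(M).$$

*(ii) If $r\le n/2$, then for every distribution of $n\times r$ multipliers there is an $n\times n$ input with $\Delta\ge c\sqrt{nr}\,\sigma_{r+1}(M)>0$ with probability at least $1/2$.*

Part (ii) is the duality argument of [PZS16] used as a lower bound. It shows that no multiplier, at any cost, has a worst-case factor of smaller order.

**Corollary 1.2.** *There is a random $n\times n$ matrix $E$ of cost $O(n)$ with the following property. For every $A$ with $\|A\|\le1$ and all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta-Cn^{-\gamma}$,*
$$\|E\|\le1\quad\text{and}\quad\kappa(A+\varepsilon E)\le Cn/(\varepsilon\delta).$$

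### 1.5. Related work and our novelties

Sparse subspace embeddings [CW13], [C16], [CDDR24] work for every input, but they oversample. The extra columns can be removed by a dense Gaussian factor, as in the compression algorithm of [PZS16]. That factor costs order $r^2$, so this route gives linear cost only for $r=O(\sqrt n)$.

Huang, Rudelson and Tikhomirov showed that, under structural assumptions, constant sparsity does not give constant lower distortion even with $O(r)$ columns. See [BBG+26] for an account and a sharper bound.

Chenakkod, Dereziński, Dong and Rudelson [CDDR26] obtained condition number $O(n)$ with a perturbation that needs $O(n)$ storage and involves a dense matrix. Corollary 1.2 makes the number of flops linear as well.

If only nonsingularity is required, linear cost follows by putting generic weights on Valiant's superconcentrators [V76]. That argument does not control singular values. Theorem 1.1 is a quantitative counterpart with the Gaussian order.

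We borrow the following tools.

- Our encoder is Spielman's recursion [S96], with real expander checks as in [GLW08].
- The tensor power in Lemma 2.2 follows [IS10].
- Switchings are a standard way to study resolvents of regular graphs [BKY17].
- The end of Section 3.4 adapts the distance argument of [RV08].

The main new step is Theorem 3.1, which counts small singular values with only a constant loss. Repeated decoding of a code of bounded degree can amplify errors by a power of $n$. We avoid that loss by showing that the coordinates needing decoding are dominated by a subcritical percolation.

### 1.6. Organization of the paper

- Section 2 defines the multiplier and counts flops.
- Section 3 proves Theorem 1.1 and its corollaries.
- Section 4 extends the result to Gaussian elimination.
- The Appendix states the published results that we use.

## 2. Generation of the multiplier. Counting flops

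Until Section 3.5 we assume that $n$ and $l$ are powers of two and that
$$b:=n/l\le\omega:=n^{\varepsilon_0}.$$
We choose four absolute constants in this order: a small $\varepsilon_0>0$, large powers of two $D$ and $d\ge16$, and a large $b_0$. We then take $n$ large. For bounded $n$, Theorem 1.1 holds trivially after increasing $C$.

### 2.1. Primitive matrices

**Lemma 2.1.** *There is an absolute $\delta_0>0$ such that, for every large power of two $D$, some $(D/4)\times D$ matrix $K$ with $\|K\|\le1$ has the following properties.*

*(i) Every submatrix $K'$ formed by at most $\delta_0D$ columns and all but at most $\delta_0D$ rows satisfies $\|K'x\|\ge\|x\|/8$ for all $x$.*

*(ii) $\|(K^Tx)_{\setminus Z}\|\ge\|x\|/8$ for all $x$ whenever $|Z|\le\delta_0D$.*

*Proof.* Let $K=G/(2\sqrt D)$ with $G$ Gaussian, and let $\delta_0\le1/100$. By Theorem A.1(i) with $t=\sqrt D/10$, each required bound fails with probability at most $e^{-D/200}$. There are $O((e/\delta_0)^{2\delta_0D})$ of them, so a union bound succeeds for small $\delta_0$. ∎

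**Lemma 2.2.** *Let $j_0=\lceil4/\varepsilon_0\rceil$ and $q=(D'/4)^{j_0}$, where $D'$ is any large power of two. There is a $4^{j_0}q\times q$ matrix $F$ with $\|F\|\le1$ and cost $O(q^{1+1/j_0})$ such that, for every $z$, at least $cq$ entries of $Fz$ have modulus at least $c\|z\|/\sqrt q$.*

*Proof.* Call a matrix $(\beta,\lambda)$-robust if deleting any fraction at most $\beta$ of its rows leaves a matrix bounded below by $\lambda$.

Suppose that $F_i$ is $(\beta_i,\lambda_i)$-robust for $i=1,2$. Delete a fraction at most $\beta_1\beta_2$ of the entries of $F_1XF_2^T$. At most a fraction $\beta_1$ of its rows lose more than a fraction $\beta_2$ of their entries. Every other row retains at least $\lambda_2$ times the norm of the corresponding row of $F_1X$. These rows of $F_1X$ have total Frobenius norm at least $\lambda_1\|X\|_F$. Hence $F_1\otimes F_2$ is $(\beta_1\beta_2,\lambda_1\lambda_2)$-robust.

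Take $F=(K^T)^{\otimes j_0}$, with $K$ from Lemma 2.1 for $D'$. Deleting the largest entries of $Fz$ gives the claim about the entries. Applying one tensor factor at a time gives the cost. ∎

Next let $\nu\ge D$ be a power of two. By Theorem A.3 there is a $D$-regular bipartite Ramanujan multigraph with $\nu$ edges. Index $x\in\mathbb R^\nu$ by these edges. Each vertex applies $K/4$ to its $D$ *inputs* and produces $D/4$ *outputs*. This defines a $(\nu/2)\times\nu$ matrix $\Gamma_\nu$ with $\|\Gamma_\nu\|\le1/2$ and cost $O(\nu)$.

Put $\theta=2^{-46}$.

**Lemma 2.3.** *Let $Z$ be a set of inputs and $Z'$ a set of outputs, with $z=|Z|+|Z'|\le2\nu/D$. There is $Z^*\subseteq Z$ with $|Z^*|\le\theta z/2$ such that, for all $x$,*
$$\|x_{\setminus Z^*}\|^2\le2^{11}\big(\|x_{\setminus Z}\|^2+\|(\Gamma_\nu x)_{\setminus Z'}\|^2\big).$$
*Moreover, each $e\in Z\setminus Z^*$ has an endpoint $v$ such that $x_e^2$ is always at most $2^{11}$ times the sum of squares of the inputs and outputs of $v$ outside $Z\cup Z'$.*

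*Proof.* Call a vertex spoiled if more than $\delta_0D$ of its inputs and outputs lie in $Z\cup Z'$. Each side has at most $z/(\delta_0D)$ spoiled vertices. Let $Z^*$ consist of the edges of $Z$ with both ends spoiled. For large $D$, Theorem A.3 gives
$$|Z^*|\le\frac{z^2}{\delta_0^2\nu}+\frac{2z}{\delta_0\sqrt D}\le\frac{\theta z}2.$$
At an unspoiled vertex, Lemma 2.1(i) bounds the squared norm of the inputs in $Z$. The bound is $2^{11}$ times the squared norm of the outputs outside $Z'$, plus $2^7$ times that of the inputs outside $Z$. This proves the last claim, and summing over the unspoiled vertices proves the displayed one. ∎

### 2.2. An encoder

Define a $4\nu\times\nu$ matrix $T_\nu$ recursively. For $\nu=D/2$ let $T_\nu x=(x,0)$. For $\nu\ge D$ let
$$T_\nu x=(x,\ y,\ \Gamma_{2\nu}y),\qquad y=T_{\nu/2}\Gamma_\nu x.$$
By induction, $\|T_\nu\|^2\le2$ and $T_\nu$ has cost $O(\nu)$.

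We call the rows of $T_\nu$ *nodes*. Given a positive semidefinite matrix $G$, the *weight* of a node $u$ is $u^TGu$. Inequalities between sums of squared entries of $T_\nu x$ carry over to weights, by averaging over a centered random $x$ with covariance $G$.

The entries of $x$, $\Gamma_\nu x$, $\Gamma_{\nu/2}\Gamma_\nu x,\dots$ all occur in $T_\nu x$. We call them the *chain nodes* of levels $0,1,2,\dots$. The nodes of level 0 are the coordinates. Two chain nodes are adjacent if both are among the inputs and outputs of one vertex of these maps. This graph has degree less than $4D$.

**Lemma 2.4.** *(i) For every set $Z$ of at most $\nu/D$ nodes and every integer $t\ge0$, there is a set $Z_t$ of at most $\theta^t|Z|$ coordinates such that*
$$\|x_{\setminus Z_t}\|^2\le2^{23t}\|(T_\nu x)_{\setminus Z}\|^2\quad\text{for all }x.$$

*(ii) Let $Z$ be a connected set of $s$ chain nodes that contains a coordinate, with $2^sDs\le\nu$. If all neighbors of $Z$ outside $Z$ have weight at most $w$, then all nodes of $Z$ have weight at most $(2^{12}D)^sw$.*

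*Proof.* (i) We use induction on $t$. The case $t=0$ is immediate, and $\nu=D/2$ forces $Z=\emptyset$. Otherwise write $\mathcal S=\|(T_\nu x)_{\setminus Z}\|^2$.

Lemma 2.3 for $\Gamma_{2\nu}$ bounds the squared norm of $y$, outside at most $|Z|/2$ positions, by $2^{11}\mathcal S$. The induction hypothesis for $T_{\nu/2}$ then bounds the squared norm of $\Gamma_\nu x$, outside at most $\theta^{t-1}|Z|$ positions, by $2^{23(t-1)+11}\mathcal S$. The hypothesis for $T_\nu$ bounds $\|x_{\setminus Z_{t-1}}\|^2$ by $2^{23(t-1)}\mathcal S$. Now apply Lemma 2.3 for $\Gamma_\nu$, and use $2^{11}(1+2^{11})\le2^{23}$.

(ii) All levels that meet $Z$ have size at least $2Ds$. Apply Lemma 2.3, with $Z'=\emptyset$, to the part of $Z$ on its deepest level. The set $Z^*$ is a proper subset of that part. So some node of $Z$ has weight at most $2^{12}D$ times the largest weight among its neighbors outside $Z$. Remove that node from $Z$ and repeat. ∎

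### 2.3. The three terms of the multiplier

Let $N=4dn$. For $\nu$ dividing $N$, let $J_\nu$ be the $N\times\nu$ matrix that repeats each coordinate $N/\nu$ times. We call its rows *slots*. Let $P$ and $P'$ be uniform $N\times N$ permutation matrices. All random choices below are independent.

**First term.** Put
$$B_1=T_n^TJ_{4n}^T\,P\,J_{4l}T_l.$$

**Second term.** If $b<b_0$, put $B_2=0$. Otherwise choose powers of two $h\in[b^{1/16},2b^{1/16})$ and $\mu\in[b^{3/4},2b^{3/4})$. Form a matrix $Y_0$ from $4l\mu$ nodes of $T_l$, drawn independently and uniformly. If a node is drawn more than $2\mu$ times, replace all its copies by zero. With $H_h$ the orthogonal Walsh–Hadamard matrix of order $h$, put
$$Y=(I\otimes H_h)Y_0,\qquad B_2=J_n^T\,P'\,J_{4l\mu}Y.$$
Up to ordering and scaling, $I\otimes H_h$ is an abridged Hadamard matrix of [PZS16]. Note that $\|Y\|^2\le4\mu$.

**Third term.** Let $k=\lceil l/\sqrt\omega\rceil$. Take the embeddings $\Pi_1\in\mathbb R^{q\times n}$ and $\Pi_2\in\mathbb R^{q\times l}$ of Theorem A.2 for dimension $k$. Pad them with zero rows so that $q=\Theta(k)$ has the form required in Lemma 2.2.

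Let $S$ be a square matrix of order $4^{j_0}q$ with independent rows. Each row has $\zeta=\lceil\log^2n\rceil$ independent $\mathcal N(0,1/\zeta)$ entries in distinct random positions, and zeros elsewhere. Put
$$B_3=(q/l)\,\Pi_1^TF^TSF\,\Pi_2.$$

The multiplier is
$$B=\sqrt l\,(B_1+B_2+B_3).$$

### 2.4. Flops and norm

| Factors | Cost |
|---|---|
| $T_n$, $T_l$, $J_\nu$, $P$, $P'$, $\Pi_1$, $\Pi_2$ | $O(n)$ |
| $Y$ | $O(l\mu\log h)=O(n)$ |
| $F$, $S$ | $O(q^{1+1/j_0}+q\zeta)=o(n)$ |

This proves part (i) of Theorem 1.1 under the standing assumptions.

Multiplying the norms of the factors gives $\|B_1\|\le2d\sqrt b$ and $\|B_2\|\le4d\sqrt b$.

By Chernoff's bound, every column of $S$ has at most $2\zeta$ nonzeros, except with probability $O(ne^{-\zeta/3})$. Theorem A.1(iii) then gives
$$\mathbb P\{\|S\|>C\}\le Cn^{-\gamma}.\tag{2.1}$$
Theorem A.2, applied to blocks of $k$ coordinates, gives $\|\Pi_1\|\le C\sqrt{n/k}$ and $\|\Pi_2\|\le C\sqrt{l/k}$, except with probability $Cn^{-\gamma}$. Hence $\|B_3\|\le C\sqrt b$, which proves part (ii).

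## 3. Proof of Theorem 1.1 and its corollaries

Fix $A$, $U$ and $V$. We first show that $B_1+B_2$ leaves few small singular values. We then show that $B_3$ controls the smallest one.

### 3.1. A basic step

For a square matrix $W$ and $\eta>0$, define
$$G_1=\eta(\eta^2I+WW^T)^{-1},\qquad G_2=\eta(\eta^2I+W^TW)^{-1},\qquad R=G_2W^T/\eta.$$
All three have norm at most $1/\eta$, and $\operatorname{tr}G_1=\operatorname{tr}G_2$. A superscript $0$ marks the corresponding quantities for a second matrix $W^0$.

**Lemma 3.1.** *Let $W=W^0+X_1X_2^T$, where $X_1$ and $X_2$ have $s$ columns. Put $\Phi_1=X_1^TG_1X_1$ and $\Phi_2=X_2^TG_2^0X_2$.*

*(i) $G_i-G_i^0$ has nuclear norm at most $2s/\eta$.*

*(ii) $\|\Phi_1^{1/2}\Phi_2^{1/2}\|\le1$.*

*(iii) With $\Xi=X_2^TR^0X_1$ and $\Psi=X_2^TRX_1$,*
$$(I+\Xi)\Psi=\Xi+\Phi_2\Phi_1,\qquad(I+\Xi)X_2^TG_2X_2=\Phi_2-\Phi_2\Psi^T.$$

*Proof.* (i) The difference has rank at most $2s$ and norm at most $1/\eta$.

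(ii) For all $x$ and $y$,
$$|y^T(W-W^0)x|\le\|W^Ty\|\|x\|+\|y\|\|W^0x\|\le(y^TG_1^{-1}y)^{1/2}\big(x^T(G_2^0)^{-1}x\big)^{1/2}.$$
Thus $\|G_1^{1/2}X_1X_2^T(G_2^0)^{1/2}\|\le1$, and this norm equals the one in (ii).

(iii) We have
$$\begin{pmatrix}\eta I&W\\-W^T&\eta I\end{pmatrix}^{-1}=\begin{pmatrix}G_1&-R^T\\R&G_2\end{pmatrix}.$$
With $X=X_1X_2^T$, the resolvent identity gives
$$R^0-R=R^0XR-G_2^0X^TG_1,\qquad G_2^0-G_2=R^0XG_2+G_2^0X^TR^T.$$
Multiply both equations by $X_2^T$ on the left, and by $X_1$ and $X_2$, respectively, on the right. ∎

### 3.2. Switching entries of a permutation

From now on $1/\omega\le\eta\le1$. The notation $\omega^{O(1)}$ always has an absolute exponent, and it occurs finitely many times. We choose $\varepsilon_0$ so that each such factor is at most $n^{1/20}$.

We use the following observation several times. Let $v$ be uniform among at least $l$ vectors $v_i$ with $\|\sum v_iv_i^T\|\le\omega^{O(1)}$. Let $z$ be independent of $v$, with $\|z\|\le\omega^{O(1)}$. Then
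$$\mathbb E(v^Tz)^2\le\omega^{O(1)}/n.\tag{3.1}$$
A matrix made of $\omega^{O(1)}$ such terms therefore has norm at most $n^{-1/4}$, except with probability $o(n^{-1/3})$.

**Lemma 3.2.** *Let $W=A_0+\sum_{a=1}^Nu_av_{\pi(a)}^T$, where $\pi$ is a uniform permutation and everything else is fixed. Assume that $\|\sum u_au_a^T\|$ and $\|\sum v_av_a^T\|$ are at most $\omega^2$. Fix distinct slots $a_1,\dots,a_s$, with $s\le\omega^3$.*

*One can couple $W$ with a copy $W^0$ and indices $\beta_1,\dots,\beta_s$ so that:*

*(i) the $\beta_i$ are independent, uniform and independent of $W^0$;*

*(ii) $\operatorname{rank}(W-W^0)\le s$;*

*(iii) except with probability $n^{-1/3}$, whenever $u_{a_i}=u$ for all $i$ in a set $I$,*
$$(u^TG_1u)\sum_{i\in I}f_i\le2,\qquad\text{where }f_i=v_{\beta_i}^TG_2^0v_{\beta_i}.$$

*Proof.* Draw a uniform permutation $\pi^0$ and independent uniform slots $a_i'$. Put
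$$\pi=\pi^0\circ(a_1\,a_1')\circ\dots\circ(a_s\,a_s'),\qquad\beta_i=\pi^0(a_i').$$
Then (i) and (ii) hold. Also, $\pi$ is uniform and independent of the $a_i'$.

Except with probability $O(s^2/N)$, the $2s$ slots are distinct. In that case $W-W^0=X_1X_2^T$, where $X_1$ has columns $u_{a_i}-u_{a_i'}$ and $X_2$ has columns $v_{\beta_i}-v_{\pi^0(a_i)}$.

Expand $\Phi_1$. Since $G_1$ is independent of the $a_i'$, estimate (3.1) covers all terms $u_{a_i'}^TG_1u_{a_j}$, and all terms $u_{a_i'}^TG_1u_{a_j'}$ with $i\ne j$. The same argument applies to $\Phi_2$, since the $\beta_i$ are independent of $\pi^0$. Dropping positive semidefinite terms, we obtain, with the required probability,
$$\Phi:=(u_{a_i}^TG_1u_{a_j})_{i,j}\preceq\Phi_1+n^{-1/4}I,\qquad\Sigma:=\operatorname{diag}(f_i)\preceq\Phi_2+n^{-1/4}I.$$

The norm $\|\Phi^{1/2}\Sigma^{1/2}\|$ is monotone in both arguments. Adding $n^{-1/4}I$ changes a square root by at most $n^{-1/8}$ in norm, and $\|\Phi_i\|\le\omega^{O(1)}$. Lemma 3.1(ii) therefore gives $\|\Sigma^{1/2}\Phi\Sigma^{1/2}\|\le2$. The principal submatrix of this matrix on $I$ has norm $(u^TG_1u)\sum_{i\in I}f_i$. ∎

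### 3.3. Counting the small singular values

Let $W=A+U^T(B_1+B_2)V$, and let $\mathcal N(\eta)$ be the number of its singular values that are at most $\eta$.

**Theorem 3.1.** *There is an absolute constant $C_1$ such that, with probability at least $1-\exp(-n^{1/4})$,*
$$\mathcal N(\eta)\le C_1\eta l\quad\text{for all }\eta\ge1/\omega.$$

*Proof.* Fix $\eta\in[1/\omega,1]$ and put $\rho=\operatorname{tr}G_1/l$, so that $\mathcal N(\eta)\le2\rho\eta l$. Steps 1–5 show that $\rho\le C$ with probability at least $0.9$. Step 6 improves the probability.

Side 1 consists of the nodes of $T_n$, weighted by $UG_1U^T$. Side 2 consists of the nodes of $T_l$, weighted by $VG_2V^T$. Each weight is at most $2/\eta$. On each side, the coordinates have total weight $\rho l$.

Let $lQ_i$ be the total weight on side $i$ after its $l/D$ heaviest nodes are removed. Put $\bar Q_i=\max\{Q_i,\eta\}\le2/\eta$. By Lemma 3.1(i), a change of $W$ of rank $\omega^{O(1)}$ changes $\rho$ and $Q_i$ by $o(\eta)$.

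We need a sampling bound. Suppose that side $i$ has $\nu$ nodes, and draw $g\nu/(4l)$ of them independently and uniformly. Then
$$\mathbb P\{\text{their total weight}<gQ_i/8\}\le e^{-g/(32D)}.\tag{3.2}$$
To see this, truncate all weights at the $(l/D)$th largest one, $w_*$. The truncated total has mean $(g/4)(Q_i+w_*/D)$, and Chernoff's bound applies. If $w_*=0$, then $Q_i=0$ and there is nothing to prove.

**Step 1. Heavy nodes are rare and locally dominated by independent events.** Call a node on side $i$ *bad* if its weight exceeds $2/\bar Q_{3-i}$. Put $p=e^{-d/(32D)}$.

Fix at most $\omega$ nodes on side 1. Condition on $B_2$, and apply Lemma 3.2 to $P$ and all slots of these nodes. Call a node *unlucky* if the sum of the $f_i$ over its slots is less than $dQ_2^0/8$. Given $W^0$, nodes are unlucky independently, each with probability at most $p$ by (3.2).

If $Q_2\le\eta$, no node on side 1 is bad. Otherwise $Q_2^0\ge Q_2/2$, and Lemma 3.2(iii) bounds the weight of every node that is not unlucky by $2/Q_2$. Thus, except with probability $n^{-1/3}$, all bad nodes among the chosen ones are unlucky.

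The same holds on side 2, by transposition. There each node has $db$ slots, which is the sample size in (3.2) for $\nu=4n$ and $g=d$.

For large $d$, Markov's inequality now shows that side 2 has at most $l/D$ bad nodes with probability at least $0.99$. Then $Q_2\le8/\bar Q_1$, and so
$$\min\{\bar Q_1,\bar Q_2\}\le3.\tag{3.3}$$

**Step 2. Moments of the weights.** Let $w$ be the weight of a fixed coordinate on side $i$, and put $s_0=\lfloor\log\omega/\log(4D)\rfloor$. The ball of radius $s_0-1$ around this coordinate has at most $\omega$ chain nodes. Apply Step 1 to it.

At most $(4eD)^s$ connected sets of size $s$ contain the coordinate. For $s\le s_0$, the probability that one of them is entirely unlucky is at most $(4eDp)^s$. If the bad component of the coordinate has size $s<s_0$, Lemma 2.4(ii) gives $w\bar Q_{3-i}\le2(2^{12}D)^s$. In every case $w\bar Q_{3-i}\le2\omega^2$. Hence, for large $d$,
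$$\mathbb E(w\bar Q_{3-i})^{32}\le2^{32}\sum_{s\ge0}(2^{12}D)^{32s}(4eDp)^s+(2\omega^2)^{32}\big((4eDp)^{s_0}+n^{-1/3}\big)\le C.$$

Sum over the coordinates, and use the inequalities of Markov and Hölder. With probability at least $0.98$, for both sides $i$ and all $\xi\in(0,1]$, every set of at most $\xi l$ coordinates on side $i$ has weight at most
$$C\xi^{31/32}b_i^{1/32}\,l/\bar Q_{3-i},\qquad\text{where }b_1=b,\ b_2=1.\tag{3.4}$$

**Step 3. A bound on $\rho$.** Suppose that (3.3) holds and that, on both sides and for all $\xi\in(0,1]$,
$$\text{every set of at most }\xi l\text{ coordinates has weight at most }\Lambda\sqrt\xi\,l/\bar Q_{3-i}.\tag{3.5}$$
Choose the side with the smaller $\bar Q_i$, and call that value $Q$. Apply Lemma 2.4(i) to its $l/D$ heaviest nodes, and apply (3.5) to $Z_t$. This gives
$$\rho\le2^{23t}Q+\Lambda2^{-23t}/Q\quad\text{for every integer }t\ge0.$$
Take the least $t\ge0$ with $2^{23t}Q\ge1$. Then $\rho\le2^{23}+\Lambda$.

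By (3.4), $\rho\le Cb^{1/32}$ with probability at least $0.97$. This suffices for $b<b_0$. For $b\ge b_0$ it gives $\rho\le b^{1/16}$. Steps 4 and 5 treat that case, using $B_2$ to remove the dependence on $b$.

**Step 4. Almost all rows of $Y$ have large weight.** Weight the rows of $Y$ by $VG_2V^T$, and call a row *weak* if its weight is below $Q_2/64$. Let $\mathcal E=\{\rho\le b^{1/16},\ Q_2\ge\eta\}$. We claim that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot(\text{fraction of weak rows})\big]\le Cb^{-1/16}.\tag{3.6}$$

Fix one Hadamard block, with draws $t_1,\dots,t_h$. Form $W^0$ by omitting these draws, both from $Y_0$ and from the counts in the replacement rule. Let $X_1$ consist of the $h$ columns of $U^TJ_n^TP'J_{4l\mu}$ that correspond to the block. Put $X_2=V^T(t_1|\dots|t_h)H_h^T$.

The draws are independent of $(W^0,X_1)$. In the notation of Lemma 3.1, the following four statements hold except with probability $Cb^{-1/16}$.

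1. $W=W^0+X_1X_2^T$. This holds if the $h$ draws are distinct and each was drawn fewer than $2\mu$ times elsewhere. The failure probability is at most $h^2/l+he^{-\mu/3}$.
2. $\operatorname{tr}\Phi_2\le b^{1/8}\rho^0$. Indeed, its conditional mean is at most $h\rho^0/2$.
3. Every diagonal entry of $\Phi_2$ is at least $Q_2^0/8-n^{-1/4}$. By (3.1), it is within $n^{-1/4}$ of the average $W^0$-weight of the draws, and (3.2) applies with $g=h$.
4. $\|\Xi\|\le n^{-1/4}$, again by (3.1).

The sum of $\operatorname{tr}\Phi_1$ over all $4l\mu/h$ blocks is at most
$$\|J_n^TP'J_{4l\mu}\|^2\rho l\le4d^2(b/\mu)\rho l.$$
On $\mathcal E$, the average is therefore at most $2d^2b^{-3/8}$. So all but a fraction $2d^2b^{-1/16}$ of the blocks have $\operatorname{tr}\Phi_1\le b^{-5/16}$.

Consider such a block, and suppose that $\mathcal E$ and statements 1–4 hold. Then $\|\Phi_1\|\|\Phi_2\|\le2b^{-1/8}\le1/2$. By Lemma 3.1(iii), $X_2^TG_2X_2$ differs by $o(\eta)$ in norm from
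$$\Phi_2-\Phi_2\Phi_1\Phi_2\succeq\Phi_2/2.$$
The diagonal entries of $X_2^TG_2X_2$ are the weights of the rows of the block. Since $Q_2^0\ge Q_2/2$, none of these rows is weak. This proves (3.6).

**Step 5. Removing the factor $b^{1/32}$.** Let $\mathcal E'$ be the event that $\mathcal E$ holds and the fraction of weak rows is at most $C'b^{-1/16}$. By (3.6), we can choose $C'$ so that $\mathbb P(\mathcal E\setminus\mathcal E')\le0.01$.

Condition on $P$ and $Y$. Apply Lemma 3.2 to $P'$ and the $4d$ slots of one coordinate on side 1. By Lemma 3.1(i), only $\omega^{O(1)}$ rows of $Y$ have weights for $W$ and $W^0$ that differ by more than $\eta/128$.

Put $\varphi=2C'b^{-1/16}$, and let $\mathcal L$ consist of the $\lfloor4l\mu\varphi\rfloor$ lightest rows of $Y$ for $W^0$. On $\mathcal E'$, every row outside $\mathcal L$ has $W^0$-weight at least $Q_2/128$. So, when Lemma 3.2(iii) holds, the coordinate can have weight above $256/Q_2$ only if all $4d$ sampled rows lie in $\mathcal L$. Therefore, for large $b_0$,
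$$\mathbb P\{\mathcal E'\text{ holds and the coordinate has weight}>256/Q_2\}\le\varphi^{4d}+n^{-1/3}\le2b^{-3}.$$
By Markov's inequality, the probability that $\mathcal E'$ holds and more than $n/b^2=l/b$ coordinates are this heavy is at most $0.01$. If $Q_2<\eta$, every coordinate has weight at most $1/\bar Q_2$ in any case.

So, with probability at least $0.9$, both (3.3) and (3.4) hold, and at most $l/b$ coordinates on side 1 have weight above $256/\bar Q_2$. This implies (3.5) with $\Lambda=O(1)$:

- On side 2, it follows directly from (3.4).
- On side 1 with $\xi\le1/b$, we have $\xi^{31/32}b^{1/32}\le\sqrt\xi$.
- On side 1 with $\xi>1/b$, apply (3.4) to the heavy coordinates only. The total weight is at most $(256\xi+Cb^{-15/16})l/\bar Q_2\le C\sqrt\xi\,l/\bar Q_2$.

Step 3 now gives $\rho\le C$.

**Step 6. Concentration.** A transposition in $P$ or $P'$ changes $W$ by rank at most one. Changing one draw affects the copies of only two nodes, so it changes $W$ by rank at most two. By interlacing, $\mathcal N(\eta)$ changes by at most two in each case.

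Expose the $O(n)$ permutation values and draws one at a time. By Azuma's inequality, $\mathcal N(\eta)$ is within $n^{2/3}$ of its mean, except with probability $2\exp(-cn^{1/3})$. Outside this event, Steps 1–5 imply
$$\mathcal N(\eta)\le C\eta l+2n^{2/3}=O(\eta l).$$
Take a union bound over a dyadic grid in $[1/\omega,1]$, and use monotonicity in $\eta$. For $\eta\ge1$ the claim follows from $r\le l$. ∎

### 3.4. The smallest singular value

Condition on the event of Theorem 3.1. Put
$$\tau=\sqrt{q/l},\qquad L_1=\tau\Pi_1U,\qquad L_2=\tau\Pi_2V,\qquad W'=W+L_1^TF^TSFL_2.$$
Since $A$ is arbitrary, part (iii) of Theorem 1.1 follows by rescaling from
$$\mathbb P\{\sigma_{\min}(W')\le t/l\}\le Ct+Cn^{-\gamma},\qquad0<t\le1.\tag{3.7}$$

Order the singular values of $W$ increasingly, and split them into consecutive groups of size $k$, numbered $0,1,2,\dots$. The last group may be shorter. Since $k\ge C_1l/\omega$, the values in group $j\ge1$ exceed $1/\omega$ and are at least $jk/(C_1l)$. Let $W^\dagger$ be the pseudoinverse of $W$ with group 0 set to zero. Then $\|W^\dagger\|\le\omega$.

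Apply Theorem A.2 to the left and right singular subspaces of each group. Except with probability $Cn^{-\gamma}$, the maps $L_1$ and $L_2$, respectively, scale norms on these subspaces by factors in $[\tau/2,2\tau]$. Consequently $\|L_i\|\le C$, and
$$\|W^\dagger L_1^T\|^2,\ \|L_2W^\dagger\|^2\ \le\ 4\tau^2\sum_{j\ge1}\Big(\frac{C_1l}{jk}\Big)^2\le\frac C{\tau^2}.$$
The range of $W^\dagger L_1^T$ is independent of $\Pi_2$ and has dimension $O(k)$. Split it into $O(1)$ orthogonal pieces, and apply Theorem A.2 to each. This gives $\|L_2W^\dagger L_1^T\|\le C$. We condition on all these bounds.

**Lemma 3.3.** *Suppose that $\|S\|\le C$. Every unit vector $x$ with $\|W'x\|\le l^{-1/4}$ satisfies $\|L_2x\|\ge c\tau$. The same holds with $W'^T$ and $L_1$.*

*Proof.* Put $z=L_2x$ and
$$x_1=W^\dagger Wx=W^\dagger W'x-W^\dagger L_1^TF^TSFz.$$
Then
$$\|x_1\|\le\omega l^{-1/4}+C\|z\|/\tau,\qquad\|L_2x_1\|\le C\omega l^{-1/4}+C\|z\|.$$
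The vector $x-x_1$ lies in the right singular subspace of group 0, so its norm is at most $2(\|z\|+\|L_2x_1\|)/\tau$. Adding the bounds gives $1\le C\|z\|/\tau+o(1)$. The transposed argument proves the second claim. ∎

For each row index $a$ of $S$, put $u_a=L_1^TF^Te_a$. Let $W_a$ be $W'$ with the row $S_a$ of $S$ set to zero. Ignore indices with $u_a=0$. For the others, choose a unit vector $x_a$ such that $W_ax_a$ is a multiple of $u_a$. This imposes only $r-1$ linear conditions, so $x_a$ exists and can be chosen independently of $S_a$. Then
$$W'x_a=\lambda_au_a,\qquad\lambda_a=c_a+S_aFL_2x_a,$$
where $c_a$ is also independent of $S_a$.

Suppose that $\|S\|\le C$ and $\|W'^Ty\|\le t/l$ for a unit vector $y$. By Lemmas 3.3 and 2.2, at least $cq$ indices satisfy $|u_a^Ty|\ge c/\sqrt l$. For each of them,
$$|\lambda_a|\,|u_a^Ty|=|y^TW'x_a|\le t/l.$$
Hence $|\lambda_a|\le Ct/\sqrt l$ and $\|W'x_a\|\le l^{-1/4}$. By Lemma 3.3 again, at least $cq$ of the events
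$$\mathcal E_a=\{\|L_2x_a\|\ge c\tau,\ |\lambda_a|\le Ct/\sqrt l\}$$
occur.

Now fix $a$, condition on the other rows of $S$, and suppose that $\|L_2x_a\|\ge c\tau$. By Lemma 2.2, a constant fraction of the entries of $FL_2x_a$ have modulus at least $c/\sqrt l$. Except with probability $e^{-c\zeta}$, the support of $S_a$ meets at least $c\zeta$ of them. Given such a support, $\lambda_a$ is normal with variance at least $c/l$. Thus
$$\mathbb P(\mathcal E_a)\le Ct+e^{-c\zeta}.$$
There are $O(q)$ indices, so Markov's inequality and (2.1) prove (3.7).

### 3.5. All sizes: completion of the proof

For general $n$ and $l$, round both up to powers of two and take the leading $n\times l$ submatrix. Padding $U$ and $V$ with zeros transfers all the claims.

It remains to treat $l<n^{1-\varepsilon_0}$. Take the $q\times n$ embedding $\Pi$ of Theorem A.2 for $k=\max\{l,\lceil n^{1/4}\rceil\}$. Put $B=\Pi^TB'$, where $B'$ is an independent $q\times l$ matrix chosen as follows.

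- If $l\le n^{1/4}$, let $B'$ be Gaussian, and use Theorem A.1.
- Otherwise $q=\Theta(l)$. Let $B'$ be the multiplier already constructed, with $4\gamma$ in place of $\gamma$.

In both cases the cost is $O(n)$, and $\|B\|\le C\sqrt{n/k}\sqrt q\le C\sqrt n$ with the required probability.

Except with probability $n^{-\gamma}$, we can write $\Pi U=U'R$ with $U'$ orthonormal and $\sigma_{\min}(R)\ge1/2$. Then
$$A+U^TBV=R^T(R^{-T}A+U'^TB'V),$$
and part (iii) follows from the bound for $B'$. This proves Theorem 1.1. ∎

### 3.6. Proofs of the corollaries

*Corollary 1.1(i).* Let $U$ hold the $r$ leading right singular vectors of $M$. If $U^TB$ is nonsingular, put $X=B(U^TB)^{-1}U^T$. The range of $MX$ lies in that of $MB$, and $U^T(I-X)=0$. Hence
$$\Delta\le\|M(I-X)\|\le\sigma_{r+1}(M)\big(1+\|B\|/\sigma_{\min}(U^TB)\big).$$
Apply Theorem 1.1 with $A=0$, $V=I$ and $t=c\delta$. ∎

*Corollary 1.1(ii).* Fix $B$, and let $Q_B$ be an orthonormal $n\times r$ matrix whose range contains that of $B$. Let $U$ be a uniformly random orthonormal $n\times r$ matrix. Put
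$$\sigma=(nr)^{-1/2},\qquad M=UU^T+\sigma(I-UU^T),\qquad s=\sigma_{\min}(Q_B^TU).$$
Some unit vector $x$ orthogonal to the range of $Q_B$ lies within distance $s$ of the range of $U$. The vector $M^{-1}x$ is orthogonal to the range of $MB$. Therefore
$$\Delta\ge1/\|M^{-1}x\|\ge\sigma/\sqrt{\sigma^2+s^2}.$$
Write $U=G(G^TG)^{-1/2}$ with $G$ Gaussian. By Theorem A.1, with probability at least $1/2$,
$$s\le\sigma_{\min}(Q_B^TG)/\sigma_{\min}(G)\le C/\sqrt{nr}.$$
Average over $B$, and then fix $U$. ∎

*Corollary 1.2.* Take $l=n$, $U=V=I$ and $E=B/(C\sqrt n)$. Apply Theorem 1.1(iii) to the shift $C\sqrt nA/\varepsilon$, with $t=c\delta$. ∎

## 4. Conclusions: an extension to Gaussian elimination with no pivoting

Random multipliers are also used in place of pivoting [PQY15], [PZS16]. Theorem 1.1 supports this use with preprocessing time proportional to the number of matrix entries.

**Theorem 4.1.** *Fix $\gamma\ge2$. There is a random $n\times n$ matrix $\widehat B$ such that $A\widehat B$ can be computed in $O(n^2)$ flops for any $n\times n$ matrix $A$. For every nonsingular $A$ and $0<\delta<1$, the following hold with probability at least $1-\delta-Cn^{1-\gamma}$.*

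*(i) $\kappa(\widehat B)\le3$.*

*(ii) Every leading principal block of $A\widehat B$ has an inverse of norm at most $Cn^2\|A^{-1}\|/\delta$.*

*(iii) Every Schur complement that arises in elimination of $A\widehat B$ with no pivoting has norm at most $Cn^2\|A\|/\delta$.*

*Proof.* Take $l=n$ and $\widehat B=I+B/(2C\sqrt n)$, with $C$ from Theorem 1.1(ii). This gives (i).

Write the first $j$ rows of $A$ as $R_j^TU_j^T$, with $U_j$ orthonormal. Then $\sigma_{\min}(R_j)\ge\sigma_{\min}(A)$. Split $I=(V_j\,|\,V_j')$ after column $j$. Theorem 1.1(iii) with $t=c\delta/n$, and a union bound over $j$, give
$$\|(U_j^T\widehat BV_j)^{-1}\|\le Cn^2/\delta\quad\text{for all }j.$$
The leading block of $Z=A\widehat B$ is $Z_{11}=R_j^TU_j^T\widehat BV_j$, which proves (ii). Also
$$Z_{11}^{-1}Z_{12}=(U_j^T\widehat BV_j)^{-1}U_j^T\widehat BV_j'.$$
This bounds $Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$ and proves (iii). ∎

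Two questions remain. First, our constants are too large for computation, and we prove nothing about the particular families tested in [PZS16]. Second, Gaussian multipliers have sharper error bounds when the trailing singular values of $M$ decay quickly, while Corollary 1.1 matches only their worst-case factor.

## Appendix. Randomized matrix computations

**Theorem A.1.**

*(i) [DS01] Let $G$ be an $m\times s$ Gaussian matrix, $m\ge s$. Each of the events $\|G\|>\sqrt m+\sqrt s+t$ and $\sigma_{\min}(G)<\sqrt m-\sqrt s-t$ has probability at most $e^{-t^2/2}$.*

*(ii) [SST06], [E88] Let $G$ be an $r\times r$ Gaussian matrix and let $A$ be fixed. Then $\mathbb P\{\sigma_{\min}(A+G)\le t/\sqrt r\}\le2.35t$. Also, $\sigma_{\min}(G)\le C/\sqrt r$ with probability at least $3/4$.*

*(iii) [BvH16] Let $S$ be a $\nu\times\nu$ matrix with independent centered normal entries of variance at most $v$. Suppose that the variances sum to at most 2 in each row and column. Then $\mathbb P\{\|S\|>C+t\}\le2\nu e^{-ct^2/v}$.*

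**Theorem A.2.** *Let $n$ be large and $n^{1/4}\le k\le2n^{1-\varepsilon_0/2}$. There is a random $q\times n$ matrix $\Pi$, with $q=\Theta(k)$ and cost $O(n)$, such that for every fixed subspace of dimension at most $k$,*
$$\mathbb P\{\tfrac12\|x\|\le\|\Pi x\|\le2\|x\|\text{ for all }x\text{ in the subspace}\}\ge1-n^{-\gamma-1}.$$
*Restricting the columns gives the same statement for any smaller ambient dimension.*

*Proof.* Compose two published embeddings, each with distortion $1/4$ and failure probability $\delta=n^{-\gamma-1}/2$.

By [C16], for every $\beta>2$ it suffices to have $O(\beta k\log(k/\delta))$ rows and $O(\log_\beta(k/\delta))$ nonzeros per column. With $\beta=n^{\varepsilon_0/4}$, the cost is $O(n)$.

By [CDDR24], it suffices to have $O(k+\log(1/\delta))$ rows and $O(\log^4(k/\delta))$ nonzeros per column. Applied to the output of the first embedding, this one costs $o(n)$. ∎

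**Theorem A.3** ([MSS18], with the expander mixing lemma). *For every $D\ge3$ and $v\ge1$ there is a $D$-regular bipartite Ramanujan multigraph with $v$ vertices on each side. Vertex sets of sizes $s$ and $s'$ on opposite sides are joined by at most $Dss'/v+2\sqrt{Dss'}$ edges.*
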